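# Breaking the 1/ε barrier in function evaluations for sparse co-coercive and Lipschitz monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of $f$ are needed to solve a variational inequality problem VI$(f,S)$ to relative residual $\varepsilon$. The closed convex set $S$ is known, for instance through linear equality and inequality constraints, while $f$ can only be evaluated. For co-coercive mappings and for Lipschitz monotone mappings in high dimension, the answer is known to be of order $1/\varepsilon$. We prove that sparsity alone lowers the exponent. If $f$ is monotone and Lipschitz on $R^n$ and has a known symmetric sparsity pattern with at most $d$ entries in each row, then $O(\varepsilon^{-1+1/(3d+1)}\ln(2n/\varepsilon)\ln(2/\varepsilon))$ values suffice, with a constant depending only on $d$. The mapping need not be differentiable, a gradient, or a sum of small monotone blocks. We also show that, on the sparse Lipschitz monotone class, deterministic methods need $\Omega(\varepsilon^{-1+2/(d+1)})$ values. Only evaluations of $f$ are counted; we do not bound the arithmetic work.

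**Keywords.** Variational inequality problems; Co-coercive mapping; Sparsity; Evaluation complexity.

**AMS Subject Classification:** 90C33, 90C60, 65K15

## 1 Introduction

Given a nonempty closed convex set $S\subset R^n$ and a mapping $f:R^n\to R^n$, the problem VI$(f,S)$ asks for a point $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge 0,\qquad \forall x\in S. \tag{1}$$

We refer to [3] for the general theory. In traffic equilibrium [4] and related models, the feasible set is given explicitly as

$$S=\{x\in\mathcal X \mid Ax=b,\ Cx\le b'\}, \tag{2}$$

with $\mathcal X$ an orthant or a box, whereas the cost $f(x)$ may have to be observed or simulated. Zhang and Han [2] and Sun [1] designed alternating direction methods for this situation. Their methods use only values of $f$, and they converge when $f$ is co-coercive, that is, when

$$(x-x')^\top(f(x)-f(x'))\ge\mu\|f(x)-f(x')\|^2$$

for some $\mu>0$. Such a mapping is monotone and Lipschitz with constant $L=1/\mu$.

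When values of $f$ are the expensive resource, the basic question is how many are needed. Let $D$ bound the distance from the starting point to a solution, and ask for a point whose projection residual is at most $\varepsilon D$. Anchored methods find one with $O(1/\varepsilon)$ values [5,6]. In high dimension no deterministic method does better, even for co-coercive mappings without constraints [8]; see also [7].

The instances that defeat arbitrary methods are obtained by an unknown rotation, after which every component of $f$ may depend on every variable. In a network, however, the cost of a link typically depends on a few neighbouring links, and one knows which ones. Earlier ways of using such structure need further assumptions or a small dimension.

- A sparse Jacobian can be estimated from a few function values [9], and Newton-type methods improve on $1/\varepsilon$ [10]. This needs a Lipschitz continuous Jacobian.
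- Cutting plane methods depend logarithmically on $1/\varepsilon$, but polynomially on $n$ [11].
- There are polynomial methods for separable convex minimization [12,13]. Closest to our setting, Dong, Jiang, Lee, Padmanabhan and Ye [14] minimize a sum of functions of few variables with a number of calls to individual summands that is nearly linear in their total dimension. Each summand must be convex.

In this paper, we show that monotonicity of the whole mapping is enough. If $f$ is monotone and Lipschitz on $R^n$ and has a known symmetric pattern with at most $d$ entries per row, then

$$O\big(\varepsilon^{-1+\frac1{3d+1}}\ln(2n/\varepsilon)\ln(2/\varepsilon)\big)$$

values suffice for every $S$ (Theorem 3.1). The interactions may overlap in any way, and the bound does not depend on the number or conditioning of the constraints. To our knowledge, it is the first bound for this class with an exponent below one and only logarithmic dependence on $n$. Theorem 4.1 gives a deterministic lower bound of order $\varepsilon^{-1+2/(d+1)}$ for the same class. Thus, ignoring logarithms of $n$ and $1/\varepsilon$, the optimal deterministic exponent is $1-\Theta(1/d)$.

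The main new tool is Lemma 2.2. When we change many non-interacting variables at once, we also learn the value of $f$ at the exponentially many points where only some of them are changed. Monotonicity at these points controls a sum of absolute values of local terms, although no local term has a sign. This lets the method add curvature in the directions where its predictions fail, at little cost at the solution.

Several other ingredients are borrowed. We group variables as in [9], and we use the primal-dual pairing behind Fitzpatrick's function [17]. The iteration is a form of optimistic regularized learning [15], analysed with the determinant argument of [16]. Lemma 2.2 is related in spirit to Håstad's argument for constraints with bounded occurrence [18], and penalties that offset the growth of iterates occur in unconstrained online learning [19]. The lower bound uses the ideas of pointer chasing [20] and secret sharing [21].

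Section 2 contains the assumptions and the basic lemmas. Section 3 presents the method and proves its convergence rate. Section 4 constructs the hard examples, and Section 5 concludes.

## 2 Preliminaries

We use the Euclidean norm, and $P_S$ is the projection onto $S$. Throughout, $d\ge2$ and $0<\varepsilon<1$, and the constants in $O(\cdot)$ depend only on $d$.

A *$d$-sparse pattern* is a family of sets $I_1,\dots,I_n\subset\{1,\dots,n\}$ such that

$$i\in I_i,\qquad |I_i|\le d,\qquad j\in I_i\iff i\in I_j .$$

A mapping has this pattern if its $i$th component depends only on the variables indexed by $I_i$. Only the pattern is symmetric; the interactions themselves need not be.

**Assumptions.**

- $f$ is monotone and $L$-Lipschitz on $R^n$ and has a $d$-sparse pattern.
- VI$(f,S)$ has a solution within distance $D$ of a point $x^0$.
- $S$, the pattern, $L$, $D$ and $x^0$ are known. One evaluation returns $f(y)$ at a chosen $y\in R^n$. Other computations are not counted.

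The residual is

$$e(x)=x-P_S[x-f(x)/L].$$

It vanishes exactly at the solutions of (1). The following facts are standard.

**Lemma 2.1.** (i) The mapping $e$ is 3-Lipschitz.

(ii) If $f$ is strongly monotone with modulus $\nu$, then $\|x-x^*\|\le(2L/\nu)\|e(x)\|$ for all $x$.

(iii) For $\nu>0$, the solution $x_\nu$ of VI$(f+\nu(\cdot-x^0),S)$ satisfies $\|x_\nu-x^0\|\le D$ and $\|e(x_\nu)\|\le\nu D/L$.

**Proof.** Part (i) follows from the nonexpansiveness of $P_S$. For (ii), write $e=e(x)$. The projection inequality and (1) give

$$(f(x)-f(x^*)-Le)^\top(x-x^*-e)\le0,$$

and hence $\nu\|x-x^*\|^2\le2L\|e\|\,\|x-x^*\|$.

For (iii), let $x^*$ be a solution within distance $D$ of $x^0$. Adding the two variational inequalities and using monotonicity gives $(x_\nu-x^0)^\top(x^*-x_\nu)\ge0$, so $\|x_\nu-x^0\|\le D$. The bound on $e(x_\nu)$ follows from $x_\nu=P_S[x_\nu-f(x_\nu)/L-\nu(x_\nu-x^0)/L]$. Q.E.D.

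**Remark 2.1.** For the set (2), take $P_S[x-f(x)/L]$ together with the multipliers of this projection, multiplied by $L$. The resulting triple is feasible and complementary. Its primal-dual residual in the sense of [1, (7)], with parameter $1/L$, has norm at most $2\|e(x)\|$. Our upper bound therefore applies to that residual too.

For $z=(x,u)$ and $z'=(x',u')$ in $R^n\times R^n$, put

$$q(z)=x^\top u,\qquad [z,z']=x^\top u'+u^\top x',\qquad z_i=(x_i,u_i).$$

Then $q(z-z')=q(z)-[z,z']+q(z')$ and $|[z,z']|\le\|z\|\|z'\|$.

Each $I_j$ meets at most $d^2-1$ of the other sets. We can therefore split the indices greedily into $\chi=d^2$ classes, some possibly empty, so that the sets $I_j$ within one class are disjoint. In particular, the members of any one $I_i$ belong to different classes.

Let $F$ be monotone and 1-Lipschitz with the given pattern, and write $w(y)=(y,F(y))$. The *chain* from $x$ to $x+\Delta$ consists of the points $y^0,\dots,y^\chi$, where $y^c$ agrees with $x+\Delta$ on the first $c$ classes and with $x$ elsewhere. For $j$ in class $c$, define

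$$w_j=w(y^{c-1}),\qquad \delta_j=\Big(\Delta_j\mathbf e_j,\ \big(F(y^c)-F(y^{c-1})\big)\big|_{I_j}\Big). \tag{3}$$

Here $\mathbf e_j$ is the $j$th unit vector, and the restriction is padded with zeros. Both $w_j$ and $\delta_j$ are vectors in $R^{2n}$.

Each component of $F$ depends on at most one variable of class $c$. Hence, for every subset $J$ of that class,

$$w\Big(y^{c-1}+\sum_{j\in J}\Delta_j\mathbf e_j\Big)=w(y^{c-1})+\sum_{j\in J}\delta_j. \tag{4}$$

Taking single indices and whole classes gives

$$\|\delta_j\|\le\sqrt2|\Delta_j|,\qquad \sum_{j=1}^n\delta_j=w(x+\Delta)-w(x). \tag{5}$$

**Lemma 2.2.** Let $x^*\in R^n$, $z^*=w(x^*)$ and $E(y)=q(w(y)-z^*)$. Then every chain satisfies

$$\sum_{j=1}^n\big|[\delta_j,z^*-w_j]\big|\le2\sum_{c=0}^{\chi}E(y^c)+2\|\Delta\|^2. \tag{6}$$

**Proof.** Fix a class $c$. Let $\Delta^{(c)}$ be the part of $\Delta$ in this class, and put $a_j=[\delta_j,z^*-w_j]$. If $y_J$ denotes the point on the left of (4), then

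$$E(y_J)=E(y^{c-1})-\sum_{j\in J}a_j+q\Big(\sum_{j\in J}\delta_j\Big).$$

By (4), monotonicity and the Lipschitz bound, the last term lies in $[0,\|\Delta^{(c)}\|^2]$. Monotonicity also gives $E(y_J)\ge0$. Choosing first $J=\{j:a_j>0\}$ and then the whole class, we obtain

$$\sum_j\max\{a_j,0\}\le E(y^{c-1})+\|\Delta^{(c)}\|^2,\qquad -\sum_ja_j\le E(y^c)-E(y^{c-1}).$$

Since $|a|=2\max\{a,0\}-a$, the sum of $|a_j|$ over the class is at most $E(y^{c-1})+E(y^c)+2\|\Delta^{(c)}\|^2$. Summing over $c$ proves (6). Q.E.D.

## 3 Algorithm and global convergence

We first treat a normalized problem. Until Theorem 3.1, suppose that $f$ is 1-Lipschitz and strongly monotone with modulus $\nu>0$, and that the solution satisfies $\|x^*\|\le1$.

Put $F=f-f(0)$ and define $w$, $z^*$ and $E$ as above. Then

$$\|z^*\|^2\le2,\qquad E(y)\ge\nu\|y-x^*\|^2.$$

The constraints enter through the known function

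$$N(x,u)=\sup_{y\in S}\big\{f(0)^\top x-(u+f(0))^\top y\big\}\qquad(x\in S,\ \|x\|\le1),$$

with $N=+\infty$ for other $x$. It is closed, proper and convex. Taking $y=x$, and then using (1), gives

$$N(z)+q(z)\ge0\quad\forall z,\qquad N(z^*)+q(z^*)=0. \tag{7}$$

Fix $0<\eta\le1/(3d)$. The method begins with a coarse table of $F$.

**Lemma 3.1.** With $O(\eta^{-3d}\ln(2n))$ evaluations, one can construct a continuous mapping $\tilde F$ such that, for all $i$ and all $y\in[-1,1]^n$,

$$|\tilde F_i(y)-F_i(y)|\le\frac{\eta^3}{2d}\max\Big\{n^{-1/2},\ \max_{l\in I_i}|y_l|\Big\}. \tag{8}$$

**Proof.** Let $G=\lceil4d^{3/2}\eta^{-3}\rceil$. For every $R=2^{-k}$ with $0\le k\le\lceil\log_2\sqrt n\rceil$ and every choice of $d$ classes, evaluate $F$ at all points of the following form. The point is constant on each chosen class, with value in $(R/G)\{-G,\dots,G\}$, and is zero elsewhere. This takes the stated number of evaluations.

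Regard $F_i$ as a 1-Lipschitz function of $y_{I_i}$. Since the members of $I_i$ lie in different classes, $F_i$ is now known on a grid of mesh $R/G$ in each cube $[-R,R]^{I_i}$. Define

$$\tilde F_i(y)=\min_p\{F_i(p)+\|y_{I_i}-p\|\},$$

where $p$ ranges over these grids. The error is at most twice the distance from $y_{I_i}$ to the grids. If $r$ is the maximum in (8), one of the scales satisfies $r\le R\le2r$. The error is therefore at most $2\sqrt d\,r/G$, which proves (8). Q.E.D.

Given the number $T\ge1$ of iterations, put

$$\lambda=\frac{\eta}{16d^2},\qquad \Lambda=6000\,d^6\ln(1+T).$$

For $b>0$, the Huber function is $H_b(a)=a^2/(2b)$ if $|a|\le b$, and $H_b(a)=|a|-b/2$ otherwise. It is convex and differentiable, and $0\le H_b(a)\le|a|$.

**Algorithm 3.1.**

**Step 0.** Construct $\tilde F$. Set $z^0=(x^0,u^0)=0$, $M_i^0=n^{-1/2}$ for all $i$, $\Phi_0(z)=\Lambda\eta\|z\|^2$ and $t:=1$.

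**Step 1.** For a trial point $z=(x,u)$ with $\|x\|\le1$, form the chain from $x^{t-1}$ to $x$. Let $\tilde\delta_j$ be given by (3) with $\tilde F$ in place of $F$, and put

$$M_i=\max\{M_i^{t-1},\|z_i\|\},\qquad r_j=\max_{i\in I_j}\max_{l\in I_i}M_l,$$

$$\gamma_j=\frac{\eta^2r_j}{\max\{\eta^2r_j,\ |x_j-x_j^{t-1}|\}},\qquad \hat w(z)=w(x^{t-1})+\sum_j(1-\gamma_j)\tilde\delta_j .$$

Choose $z^t=(x^t,u^t)$ such that

$$z^t=\arg\min_z\big\{\Phi_{t-1}(z)+N(z)+[\hat w(z^t),z]\big\}. \tag{9}$$

A superscript $t$ denotes quantities formed with $z=z^t$. Put $\Delta^t=x^t-x^{t-1}$.

**Step 2.** Evaluate $F$ at the chain points $y^{t,c}$ and at their reflections $2x^t-y^{t,c}$, for $0\le c\le\chi$. Let $\pi_t$ give weight $\eta/(2\chi+2)$ to each point of this list, and an additional weight $1-\eta$ to $x^t$. With $w_j^t$ and $\delta_j^t$ given by (3), set

$$\bar w^t=\int w(y)\,d\pi_t(y),\qquad g_j^t=\gamma_j^t\delta_j^t .$$

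**Step 3.** Set $\Phi_t=\Phi_{t-1}+\ell_t+\sum_jh_j^t+p_t$, where

$$\ell_t(z)=N(z)+[\bar w^t,z],\qquad p_t(z)=\Lambda\eta\sum_i(M_i^t-M_i^{t-1})\|z_i\|,$$

$$h_j^t(z)=\lambda H_{b_j^t}\big([g_j^t,z-w_j^t]\big),\qquad b_j^t=8\sqrt d\,\eta^2(r_j^t)^2 .$$

**Step 4.** If $t=T$, return $\bar x=\frac1T\sum_{s=1}^Tx^s$. Otherwise set $t:=t+1$ and go to Step 1.

Step 1 uses no new value of $f$, and Step 2 uses at most $2d^2$. The table predicts the effect of large changes in a variable. The terms $h_j^t$ deal with small changes, and $p_t$ controls the local scales $r_j^t$.

**Lemma 3.2.** A point satisfying (9) exists. Moreover,

$$\bar w^t-\hat w(z^t)=\sum_jg_j^t+\zeta^t,\qquad \|g_j^t\|\le\sqrt2\,\eta^2r_j^t,\qquad \|\zeta^t\|\le2\eta\|\Delta^t\|. \tag{10}$$

**Proof.** The function $\Phi_{t-1}+N$ is closed, proper and strongly convex. Its minimizer after a linear perturbation is a Lipschitz function of the perturbation. The mapping $\hat w$ is continuous and bounded on $\{(x,u):\|x\|\le1\}$. Hence the right side of (9) defines a continuous self-map of $\{\|x\|\le1,\ \|u\|\le U\}$ for large $U$. Brouwer's theorem gives $z^t$.

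The bound on $g_j^t$ follows from (5) and the definition of $\gamma_j^t$. By (5), the identity in (10) holds with

$$\zeta^t=\big(\bar w^t-w(x^t)\big)+\sum_j(1-\gamma_j^t)(\delta_j^t-\tilde\delta_j^t).$$

The measure $\pi_t$ has mean $x^t$. It is supported within distance $\|\Delta^t\|$ of $x^t$ and has mass at most $\eta$ away from $x^t$. So the first term has norm at most $\eta\|\Delta^t\|$.

Every chain point satisfies $|y_l|\le\min\{1,M_l^t\}$. Thus (8) gives $\|\delta_j^t-\tilde\delta_j^t\|\le\eta^3r_j^t/\sqrt d$. If $\gamma_j^t<1$, then $\eta^2r_j^t<|\Delta_j^t|$, and this bound is at most $\eta|\Delta_j^t|/\sqrt d$. Each coordinate lies in the support of at most $d$ summands, so the second term also has norm at most $\eta\|\Delta^t\|$. Q.E.D.

Write $E_t=\int E(y)\,d\pi_t(y)$.

**Lemma 3.3.** For every $t$,

$$E_t\le\ell_t(z^t)-\ell_t(z^*)+\eta\|\Delta^t\|^2, \tag{11}$$

$$\sum_jh_j^t(z^*)\le\tfrac12E_t+\eta\|\Delta^t\|^2. \tag{12}$$

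**Proof.** Expanding $q$ and using (7), we have for every $y$

$$E(y)\le q(w(y)-z^t)+N(z^t)-N(z^*)+[w(y),z^t-z^*].$$

Since $\pi_t$ has mean $x^t$,

$$\int q(w(y)-z^t)\,d\pi_t=\int(y-x^t)^\top(F(y)-F(x^t))\,d\pi_t\le\eta\|\Delta^t\|^2 .$$

This proves (11).

Since $E\ge0$ and $2\chi+2\le4d^2$, we have $\sum_cE(y^{t,c})\le4d^2E_t/\eta$. Now $H_b(a)\le|a|$, $\gamma_j^t\le1$ and Lemma 2.2 give

$$\sum_jh_j^t(z^*)\le\lambda\big(8d^2E_t/\eta+2\|\Delta^t\|^2\big).$$

The choice of $\lambda$ yields (12). Q.E.D.

The next lemma shows that the accumulated Huber terms absorb the prediction errors $g_j^t$. Define

$$B_j^t(v)=\sum_{s<t}\big\{h_j^s(z^t+v)-h_j^s(z^t)-\nabla h_j^s(z^t)^\top v\big\}.$$

Every summand is nonnegative by convexity.

**Lemma 3.4.** There are numbers $\beta_t\ge0$ with $\sum_{t=1}^T\beta_t\le\frac14\Lambda\eta\|M^T\|^2$ such that

$$\sum_j[g_j^t,v]+\sum_jB_j^t(v)+\eta\|v\|^2\ge-\beta_t,\qquad\forall v\in R^{2n}. \tag{13}$$

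**Proof.** Fix $j$ and let $v^{(j)}=(v_i)_{i\in I_j}$, a vector of dimension at most $2d$. We can write $[g_j^t,v]=a_t^\top v^{(j)}$ with $\|a_t\|=\|g_j^t\|$. Only the coordinates $x_{I_j}$ and $u_j$ occur in this pairing.

Split the iterations into groups according to the condition $R\le r_j^t<2R$, where $R=2^kn^{-1/2}$ and $k\ge0$. Fix one group. For $t$ in it, put

$$\omega=512\,d^{5/2}\eta R^2,\qquad V_t=\frac{2\eta}{d}I+\frac1\omega\sum_{s<t,\ s\text{ in the group}}a_sa_s^\top .$$

We claim that

$$a_t^\top v^{(j)}+B_j^t(v)+\frac\eta d\|v^{(j)}\|^2\ge-\frac12a_t^\top V_t^{-1}a_t. \tag{14}$$

By (10), $\|a_t\|\le3\eta^2R\le\eta R/d$. So the left side of (14) is nonnegative when $\|v^{(j)}\|\ge R$.

Suppose that $\|v^{(j)}\|\le R$, and let $s<t$ belong to the group. On the coordinates $(x_{I_j},u_j)$, the vectors $z^t$, $v$ and $w_j^s$ have norms at most $2\sqrt d\,r_j^s$, $r_j^s$ and $\sqrt{2d}\,r_j^s$, respectively. The last bound uses $|F_j(y)|\le\|y_{I_j}\|$. By (10), both $[g_j^s,z^t-w_j^s]$ and $[g_j^s,z^t+v-w_j^s]$ therefore lie in $[-b_j^s,b_j^s]$.

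The Huber function is quadratic on this interval. Hence the $s$th summand of $B_j^t(v)$ equals

$$\frac{\lambda}{2b_j^s}(a_s^\top v^{(j)})^2\ge\frac1{2\omega}(a_s^\top v^{(j)})^2 .$$

The left side of (14) is thus at least $a_t^\top v^{(j)}+\frac12(v^{(j)})^\top V_tv^{(j)}$. Minimizing this quadratic proves the claim.

Next, $\|a_t\|^2/\omega\le2\eta/d$. Therefore $a_t^\top V_t^{-1}a_t/\omega\le1$, and each rank-one update is bounded by $(2\eta/d)I$. Using $\xi\le2\ln(1+\xi)$ on $[0,1]$ and summing over the group, we get

$$\sum_t\frac12a_t^\top V_t^{-1}a_t\le\omega\sum_t\ln\frac{\det(V_t+a_ta_t^\top/\omega)}{\det V_t}\le2d\,\omega\ln(1+T).$$

Since $r_j^t$ is nondecreasing in $t$, the sum of $R^2$ over the nonempty groups is at most $\frac43(r_j^T)^2$. The total for index $j$ is therefore at most $1366\,d^{7/2}\eta(r_j^T)^2\ln(1+T)$.

Finally, sum (14) over $j$, and let $-\beta_t$ be the sum of the right sides. The lemma follows from

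$$\sum_j\|v^{(j)}\|^2\le d\|v\|^2,\qquad \sum_j(r_j^T)^2\le d^2\|M^T\|^2$$

and the definition of $\Lambda$. Q.E.D.

**Lemma 3.5.** The output $\bar x$ of Algorithm 3.1 belongs to $S$, and

$$\nu\|\bar x-x^*\|^2\le\frac1T\sum_{t=1}^TE_t\le\frac{9\Lambda\eta}{T}. \tag{15}$$

**Proof.** Each $x^t$ belongs to $S$ by (9), and so does $\bar x$. The first inequality follows from Jensen's inequality, because $\pi_t$ has mean $x^t$.

Let $\tilde z^t$ minimize $\Phi_t$, and put $v^t=\tilde z^t-z^t$. Then $v^0=0$. Let $\Psi_t$ be the function minimized in (9). It is the sum of $\Lambda\eta\|z\|^2$, the earlier Huber terms and a convex function. Optimality of $z^t$ and of $\tilde z^{t-1}$ gives

$$\Psi_t(\tilde z^t)\ge\Psi_t(z^t)+\Lambda\eta\|v^t\|^2+\sum_jB_j^t(v^t),$$

$$\Phi_{t-1}(z^t)\ge\Phi_{t-1}(\tilde z^{t-1})+\Lambda\eta\|z^t-\tilde z^{t-1}\|^2 .$$

Since $\Phi_t\ge\Psi_t+[\bar w^t-\hat w(z^t),\cdot\,]+p_t$, it follows that

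$$\begin{aligned}\Phi_t(\tilde z^t)-\Phi_{t-1}(\tilde z^{t-1})\ge{}&\ell_t(z^t)+\Lambda\eta\big(\|z^t-\tilde z^{t-1}\|^2+\|v^t\|^2\big)\\&+\sum_jB_j^t(v^t)+[\bar w^t-\hat w(z^t),v^t]+p_t(\tilde z^t).\end{aligned} \tag{16}$$

By (10) and (13),

$$\sum_jB_j^t(v^t)+[\bar w^t-\hat w(z^t),v^t]\ge-\beta_t-2\eta\|v^t\|^2-\eta\|\Delta^t\|^2. \tag{17}$$

Whenever $M_i^t>M_i^{t-1}$, we have $\|z_i^t\|=M_i^t$. Hence

$$\begin{aligned}p_t(\tilde z^t)&\ge\Lambda\eta\sum_i(M_i^t-M_i^{t-1})(M_i^t-\|v_i^t\|)\\&\ge\frac{\Lambda\eta}2\big(\|M^t\|^2-\|M^{t-1}\|^2-\|v^t\|^2\big).\end{aligned} \tag{18}$$

Insert (17) and (18) into (16) and sum over $t$. We have $\Lambda/2-2\ge6$, $\|M^0\|=1$ and

$$\|\Delta^t\|^2\le2\|z^t-\tilde z^{t-1}\|^2+2\|v^{t-1}\|^2 .$$

Together with the bound on $\sum_t\beta_t$, these give

$$\Phi_T(\tilde z^T)\ge\sum_t\ell_t(z^t)+2\eta\sum_t\|\Delta^t\|^2+\frac{\Lambda\eta}4\|M^T\|^2-\frac{\Lambda\eta}2. \tag{19}$$

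On the other hand,

$$\sum_tp_t(z^*)\le\Lambda\eta\sum_iM_i^T\|z_i^*\|\le\Lambda\eta\Big(\frac14\|M^T\|^2+\|z^*\|^2\Big).$$

With (12) and $\|z^*\|^2\le2$, this yields

$$\Phi_T(z^*)\le\sum_t\ell_t(z^*)+\frac12\sum_tE_t+\eta\sum_t\|\Delta^t\|^2+\frac{\Lambda\eta}4\|M^T\|^2+4\Lambda\eta. \tag{20}$$

Since $\Phi_T(\tilde z^T)\le\Phi_T(z^*)$, inequalities (19), (20) and (11) imply

$$\sum_tE_t\le\frac12\sum_tE_t+\frac92\Lambda\eta .$$

This proves (15). Q.E.D.

We now remove the normalization.

**Theorem 3.1.** Let the Assumptions of Section 2 hold.

(a) If $f$ is also strongly monotone with a known modulus $L/\kappa$, then restarting Algorithm 3.1 finds $x\in S$ with $\|x-x^*\|\le\varepsilon D$ after

$$O\big(\kappa^{1-\frac1{3d+1}}\ln(2n\kappa)\ln(2/\varepsilon)\big)$$

evaluations of $f$.

(b) Without strong monotonicity, a deterministic method finds $x\in S$ with $\|e(x)\|\le\varepsilon D$ after

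$$O\big(\varepsilon^{-1+\frac1{3d+1}}\ln(2n/\varepsilon)\ln(2/\varepsilon)\big)$$

evaluations of $f$. In particular, this holds with $L=1/\mu$ when the sparse mapping $f$ is co-coercive on $R^n$ with modulus $\mu$.

**Proof.** (a) Suppose we know that $\|a-x^*\|\le R$. The mapping $x\mapsto f(a+Rx)/(LR)$ and the set $(S-a)/R$ form a normalized problem with $\nu=1/\kappa$ and the same pattern. Take

$$\eta=\frac1{3d}\,\kappa^{-1/(3d+1)},$$

and let $T$ be the least positive integer with $T\ge36\Lambda\eta\kappa$. Then $T=O(\kappa^{3d/(3d+1)}\ln(2\kappa))$.

By Lemma 3.5, one run produces a point of $S$ within distance $R/2$ of $x^*$. Its table costs $O(\kappa^{3d/(3d+1)}\ln(2n))$ evaluations, and its iterations cost at most $2d^2T$. Starting from the given point $x^0$ with $R=D$, we need $\lceil\log_2(1/\varepsilon)\rceil$ runs.

(b) Put $\nu=\varepsilon L/2$. The mapping $f+\nu(\cdot-x^0)$ has the same pattern, is $2L$-Lipschitz and is strongly monotone with modulus $\nu$. By Lemma 2.1(iii), part (a) applies to it with $\kappa=4/\varepsilon$. It gives $x\in S$ with $\|x-x_\nu\|\le\varepsilon D/6$. By Lemma 2.1(i) and (iii),

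$$\|e(x)\|\le\|e(x_\nu)\|+3\|x-x_\nu\|\le\varepsilon D .$$

Q.E.D.

## 4 Hard examples and a lower bound

We now show that, for Lipschitz monotone mappings, the gain in the exponent cannot exceed order $1/d$. We first store a table of signs in a monotone mapping of $d$ variables. We then link many such mappings by linear constraints, so that their tables must be read in sequence. Apart from $q$ and $e$, the notation of this section is independent of Section 3.

**Example 4.1.** Divide $[0,1]^{d-1}$ into $k^{d-1}$ equal cubes, and call their centres $\alpha$ *addresses*. A *table* $\sigma$ assigns a sign $\sigma_\alpha\in\{-1,1\}$ to each address. Let $\rho=1/(6k)$, let $\mathbf e$ be the first unit vector of $R^{d-1}$, and put

$$\theta(a)=\sum_\alpha\sigma_\alpha\max\{3\rho-\|a-\alpha\|,0\},\qquad \psi(\xi_0,\xi)=\max_{\|a\|\le\sqrt d}\{2a^\top\xi-\xi_0\|a\|^2\}.$$

For $(\xi_0,\xi)\in R\times R^{d-1}$, define

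$$F_\sigma(\xi_0,\xi)=(-\psi(\xi_0,\xi),\ \xi)+\theta(\xi/\xi_0)\,(\xi^\top\mathbf e,\ -\xi_0\mathbf e),$$

where the second term is zero if $\xi_0\le0$.

For an address $\alpha$ and a sign $\varsigma$, let $a=\alpha+\varsigma\rho\mathbf e$ and $b=\alpha-\varsigma\rho\mathbf e$, and define

$$\zeta(\alpha,\varsigma)=\big((1,a),\ (-a^\top b,b)\big)\in R^d\times R^d .$$

Direct calculation gives

$$q(\zeta(\alpha,\varsigma))=0,\qquad q(\zeta(\alpha,\varsigma)-\zeta(\alpha',\varsigma'))=\|\alpha-\alpha'\|^2-\rho^2(\varsigma-\varsigma')^2. \tag{21}$$

**Lemma 4.1.** The mapping $F_\sigma$ is monotone, and it is Lipschitz with a constant depending only on $d$. Its graph contains $0$ and all the points $\zeta(\alpha,\sigma_\alpha)$. Its value at a point depends on at most one table entry, whose address is determined by the point.

**Proof.** The bumps in $\theta$ have disjoint interiors. Thus $\theta$ is 1-Lipschitz, is bounded by $1/2$ and vanishes outside $[0,1]^{d-1}$. The second term of $F_\sigma$ is consequently continuous, with derivative bounded almost everywhere in terms of $d$. The function $\psi$ is a maximum of linear functions with bounded slopes. This proves the Lipschitz bound and the last assertion.

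Where $\psi$ is differentiable, its gradient is $(-\|a\|^2,2a)$ for a maximizer $a$. The quadratic form of the derivative of $(-\psi,\xi)$ in a direction $(h_0,h)$ is then $\|h-h_0a\|^2\ge0$.

The second term vanishes outside the open cone $\|\xi\|<\sqrt d\,\xi_0$. In this cone, write $a=\xi/\xi_0$ and $b(a)=a-\theta(a)\mathbf e$. Then

$$F_\sigma(\xi_0,\xi)=\xi_0\big(-a^\top b(a),\ b(a)\big).$$

For two points $x,x'$ of the cone, this gives

$$(x-x')^\top(F_\sigma(x)-F_\sigma(x'))=\xi_0\xi_0'(a-a')^\top(b(a)-b(a'))\ge0 .$$

So the derivative of the Lipschitz mapping $F_\sigma$ is positive semidefinite almost everywhere, and $F_\sigma$ is monotone. Finally, $F_\sigma(0)=0$ and $b(\alpha+\sigma_\alpha\rho\mathbf e)=\alpha-\sigma_\alpha\rho\mathbf e$, which proves the assertion about the graph. Q.E.D.

**Example 4.2.** Let $K$ be a large integer, and let $k$ be the least integer with $k^{d-1}\ge40K$. Put

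$$m=2K+1,\qquad \tau=18dmk^2,\qquad s=20\tau .$$

Choose a prime $p$ between $\max\{s,k^{d-1}\}$ and twice this number. Number the addresses by distinct residues $\bar\alpha$ modulo $p$.

*Blocks and states.* There are $m$ levels. Each has $sp$ blocks, indexed by $\{1,\dots,s\}\times Z_p$, and each block carries its own mapping from Example 4.1. Let $F$ be the direct product of all these mappings.

A *state* is a pair $(\alpha,\beta)$ consisting of an address and a residue. At each level it owns $s$ table entries, namely those at address $\alpha$ in the blocks $(i,\beta+i\bar\alpha)$, $1\le i\le s$. Every entry has exactly one owner. Two different states use at most one common block.

*Words.* For each state $v$ and each $\tau$-element set $J\subset\{1,\dots,s\}$, choose a word $c(v,J)\in\{-1,1\}^s$ that equals $1$ on $J$. We call $v$ its *label*. We require any two chosen words to differ in more than $\tau$ places.

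A greedy choice achieves this. For large $K$ there are at most $2^{2\tau}$ states, and $\sum_{i\le\tau}\binom si\le(20\mathrm e)^\tau\le2^{6\tau}$. Thus at most $2^{8\tau}$ words are needed, and they exclude at most $2^{14\tau}$ words. For each $J$ there are $2^{19\tau}$ candidates.

*Paths.* Fix a state $v_1$. A *path* is a sequence $\omega=(c_1,\dots,c_m)$ of chosen words. Its states are $v_1,\dots,v_m$, where $v_{l+1}$ is the label of $c_l$.

Define $z^\omega=(x^\omega,u^\omega)$ blockwise. In the $i$th block used by $v_l=(\alpha,\beta)$ at level $l$, it equals $\zeta(\alpha,c_{l,i})$. In all other blocks it is zero. The tables *agree* with $\omega$ if, for each $l$, the entries owned by $v_l$ at level $l$ form the word $c_l$. In that case $F(x^\omega)=u^\omega$.

*The problem.* Put $X^\omega=(x^\omega,x^\omega,u^\omega)$ and $D^2=2d^2sm$, so that $\|X^\omega\|\le D$. Take the origin as starting point, and define

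$$S=\operatorname{conv}\{X^\omega:\omega\text{ a path}\},\qquad \nu=\frac{\rho^2\tau}{2D^2}=\frac1{2880\,d^2mk^2},$$

$$f(x,x',u)=(F(x),\,-u/2,\,x'/2)+\nu(x,x',u).$$

The polytope $S$ does not depend on the tables. The mapping $f$ has a fixed $d$-sparse pattern and is strongly monotone with modulus $\nu$. It has a Lipschitz constant $L$ depending only on $d$.

**Lemma 4.2.** If the tables agree with $\omega$, then $X^\omega$ is the unique solution of VI$(f,S)$.

**Proof.** Let $\omega'\ne\omega$. We compute $q(z^\omega-z^{\omega'})$ level by level from (21).

At a level where the states differ, only a common block can contribute, and it contributes at most $d$. At a level where the states agree, the contribution is nonpositive. At the first level where the words differ, the states agree and the contribution is at most $-4\rho^2\tau$. Hence

$$q(z^\omega-z^{\omega'})\le dm-4\rho^2\tau=-2\rho^2\tau .$$

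Using $F(x^\omega)=u^\omega$ and $q(z^\omega)=q(z^{\omega'})=0$, we find

$$\begin{aligned}(X^{\omega'}-X^\omega)^\top f(X^\omega)&=-\tfrac12q(z^\omega-z^{\omega'})+\nu(X^{\omega'}-X^\omega)^\top X^\omega\\&\ge\rho^2\tau-2\nu D^2=0 .\end{aligned}$$

This proves (1) on $S$. Uniqueness follows from strong monotonicity. Q.E.D.

**Theorem 4.1.** For each $d\ge2$ there is $c_d>0$ with the following property. For all sufficiently small $\varepsilon$, there are a dimension $n$ polynomial in $1/\varepsilon$, a polytope $S\subset R^n$, a $d$-sparse pattern and data $L,D,x^0$ for which any deterministic method that guarantees $\|e(x)\|\le\varepsilon D$ under the Assumptions of Section 2 needs at least

$$c_d\,\varepsilon^{-1+\frac2{d+1}}$$

evaluations in the worst case. The polytope may have exponentially many vertices and facets.

**Proof.** Consider a method that makes $K$ evaluations on Example 4.2. By Lemma 4.1, an evaluation reads at most one entry of each block, and the evaluation point determines which one.

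Call a state *light* at a level if at most $\tau$ of its entries there have been read. At most $Ksp$ entries are read at each level. So at most $20Kp$ of its $k^{d-1}p\ge40Kp$ states fail to be light. In particular, every level always has at least two light states.

We answer the evaluations as follows. Initially all entries equal $1$. Before evaluation $l$, the state $v_l$ has been chosen and is light at level $l$. Let $J$ be a $\tau$-element set containing the positions of its entries read so far. When the evaluation point is announced, choose $v_{l+1}$ to be light at level $l+1$, counting also the entries that this point reads. Write $c(v_{l+1},J)$ into the entries of $v_l$ at level $l$, and answer from the current tables. No previously read entry changes, so all earlier answers remain valid.

After $K$ evaluations, $v_{K+1}$ is light. Complete the path in two ways, using different light states at each of the levels $K+2,\dots,m$. In each completion, write the words as above, with an arbitrary label for the last word. We obtain two systems of tables that give the same answers and agree with paths $\omega$ and $\omega'$.

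At each of the last $K$ levels, at least $s-1$ blocks are used by $\omega$ and not by $\omega'$. Hence

$$\|X^\omega-X^{\omega'}\|^2\ge K(s-1)\ge\frac{D^2}{12d^2}.$$

By Lemma 4.2, the output $x$ is at distance at least $D/(7d)$ from the solution of one of the two problems. For that problem, Lemma 2.1(ii) gives

$$\|e(x)\|\ge\frac{\nu D}{14dL}\ge c\,K^{-\frac{d+1}{d-1}}D,$$

where $c>0$ depends only on $d$. Take the largest $K$ with $cK^{-(d+1)/(d-1)}>\varepsilon$. Then $K$ evaluations do not suffice, and $K$ has the asserted order. The dimension $n=3dmsp$ is polynomial in $K$. Q.E.D.

## 5 Conclusions

A known sparsity pattern of bounded degree reduces the number of function values needed for co-coercive and Lipschitz monotone variational inequalities by a power of the accuracy, up to logarithmic factors. This holds for every closed convex feasible set, and so for any number of linear equality and inequality constraints. For the Lipschitz monotone class, the optimal deterministic exponent lies between $1-2/(d+1)$ and $1-1/(3d+1)$.

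The result concerns information only. The constants are large, and we do not claim that the fixed point in Step 1 can be computed in polynomial time. The method also evaluates $f$ outside $S$, so it assumes monotonicity on $R^n$, whereas [1] assumes co-coercivity only on $\mathcal X$. We have not determined the exact exponent, and Theorem 4.1 does not exclude a larger gain for the co-coercive subclass with $L=1/\mu$.
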